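# Approximation of closures with few intersection cuts: sharpness of the one-for-all theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the closure of all intersection cuts from lattice-free polyhedra in $\mathbb R^n$ with at most $i$ facets can be approximated by a bounded number of these cuts. The one-for-all theorem of Averkov, Basu and Paat bounds the loss from using a single cut by the number of vertices of the target polytope plus one. We show that this bound is optimal up to an additive term depending only on $n$. This holds for triangle cuts when $n\ge4$, and for $4\le i\le 2^{n-1}-12$. In these cases, for every $k\ge2$, there is a corner polyhedron with $k+O_n(1)$ variables on which $k$ cuts close the integrality gap, while any $t$ cuts close at most about $t/k$ of it. The loss is bounded in terms of $n$ for $i=2$ and for $i>2^{n-1}$, so only twelve values of $i$ remain undecided in each dimension $n\ge5$. For $n<i\le2^{n-1}-12$, we determine the worst loss for polytopes with at most $v$ vertices and a fractional point of denominator $s$ to be $\Theta_n(\min\{v,s\})$. Finally, one cut with $(n+1)i$ facets always suffices up to a factor depending only on $n$, whereas $\lfloor(4i-1)/3\rfloor$ facets are necessary for $5\le i\le3\cdot2^{n-5}$.

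## 1. Introduction

For a matrix $R=(r_1,\dots,r_\ell)\in\mathbb R^{n\times\ell}$ and a point $f\in\mathbb R^n\setminus\mathbb Z^n$, let
$$\operatorname{Cor}(R,f):=\operatorname{conv}\{y\in\mathbb R^\ell_{\ge0}: f+Ry\in\mathbb Z^n\}.$$
For rational data this is the *corner polyhedron*. An $n$-dimensional closed convex set $B\subseteq\mathbb R^n$ is *lattice-free* if it has no integer point in its interior. If $f\in\operatorname{int}(B)$, the gauge $\psi_{B-f}(r):=\inf\{\lambda>0:r\in\lambda(B-f)\}$ defines the *cut*
$$C_B(R,f):=\Big\{y\in\mathbb R^\ell_{\ge0}:\sum_{a=1}^\ell y_a\psi_{B-f}(r_a)\ge1\Big\}.$$
Otherwise we put $C_B(R,f):=\mathbb R^\ell_{\ge0}$. Cuts from lattice-free sets contain $\operatorname{Cor}(R,f)$ and are called *intersection cuts*. The *closure* of a family $\mathcal B$ is $C_{\mathcal B}(R,f):=\bigcap_{B\in\mathcal B}C_B(R,f)$. We write $\mathcal L_i^n$ for the family of lattice-free polyhedra in $\mathbb R^n$ with at most $i$ facets. Its closure is the *$i$-hedral closure*. The cases $i=2$ and $i=3$ are the split closure and the triangle closure.

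The strength of these closures was analyzed for two rows by Basu, Bonami, Cornuéjols and Margot [7] and by Awate, Cornuéjols, Guenin and Tunçel [5], and for more rows by Andersen, Wagner and Weismantel [2]. Averkov, Basu and Paat [3] proved that the $i$-hedral closure approximates the corner polyhedron within a factor depending only on $n$ exactly when $i>2^{n-1}$.

The principal tool in [3] is the *one-for-all theorem*. It says that if a closure approximates the cut of a polytope with $v$ vertices, then so does a single cut of the family, with an additional factor of at most $v+1$. The authors interpret this as an absence of synergy among the cuts of a family.

In [3], this factor is harmless because maximal lattice-free polyhedra have bounded complexity in fixed dimension. The situation changes when we bound an objective function over a given corner polyhedron. The inequality $\sum_a y_a\ge1$ corresponds to the polytope spanned by the points $f+r_a$, so $v$ can be as large as the number of columns. This leads to two questions.

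**Question 1.** For the family $\mathcal L_i^n$, can the factor $v+1$ be replaced by a function of $n$, or at least by a slowly growing function of $v$?

**Question 2.** If not, how many facets does a single cut need in order to match the $i$-hedral closure within a factor depending only on $n$?

We answer Question 1 for all but twelve values of $i$ in each dimension $n\ge5$, and we answer Question 2 up to a factor of order $n$. We know of no earlier lower bound that grows with $v$ for the families $\mathcal L_i^n$. The closest earlier example is in [3, Section 4], where a split is approximated by the closure of all bounded triangles but by none of them alone. That example rests on a missing limit set, and it disappears once splits are admitted to the family.

**Notation and terminology.** We write $[k]:=\{1,\dots,k\}$, and $e_1,\dots,e_n$ for the standard basis. A *unimodular transformation* is an affine bijection of $\mathbb R^n$ that maps $\mathbb Z^n$ onto itself. The *denominator* of $f\in\mathbb Q^n$ is the least $s\in\mathbb N$ with $sf\in\mathbb Z^n$. Points outside $\mathbb Q^n$ are *irrational*. The lineality space of a polyhedron $B$ is $\operatorname{lin}(B)$. The flatness constant $\operatorname{Flt}(n)$ is the supremum of the lattice widths of lattice-free sets in $\mathbb R^n$.

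## 2. Summary of results

Following [3], define
$$\rho_f(\mathcal B,L):=\inf\Big\{\alpha>0: C_{\mathcal B}(R,f)\subseteq\tfrac1\alpha C_L(R,f)\ \text{ for all }R\Big\},$$
and write $\rho_f(B,L)$ when $\mathcal B=\{B\}$. Let $i\ge2$, and let $L$ be a polytope with $f\in\operatorname{int}(L)$. The loss from replacing the closure by its best cut is
$$\sigma_f(i,L):=\frac{\inf_{B\in\mathcal L_i^n}\rho_f(B,L)}{\rho_f(\mathcal L_i^n,L)}.$$
If $L$ has $v$ vertices, the one-for-all theorem [3, Section 4] gives
$$1\le\sigma_f(i,L)\le v+1.\tag{1}$$
Our first result shows that the upper bound is essentially attained in fixed dimension.

**Theorem 1.** *Suppose that $n\ge4$ and $i=3$, or that $n\ge5$ and $4\le i\le2^{n-1}-12$. Let $k\ge2$ be an integer and $\varepsilon\in(0,1)$. Let $f\in\mathbb R^n$ be irrational, or rational with a denominator that is sufficiently large in terms of $n,k,\varepsilon$. Then there is a lattice-free polytope $L$ with $f\in\operatorname{int}(L)$ and at most $k+n2^n$ vertices such that*
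$$\rho_f(\mathcal L_i^n,L)=1\qquad\text{and}\qquad\rho_f(B,L)\ge k-\varepsilon\quad\text{for all }B\in\mathcal L_i^n.$$

An irrational $f$ serves for all $k$ at once. Hence the bound on the number of facets assumed in part (a) of the qualitative one-for-all theorem of [3] cannot be dropped, even for $\mathcal B=\mathcal L_3^4$. For individual instances, the construction gives the following.

**Corollary 2.** *Let $n,i,k,\varepsilon,f$ be as in Theorem 1, with $f$ rational. There is a rational matrix $R$ with at most $k+n2^n$ columns such that the minimum of $\sum_ay_a$ is*

- *equal to $1$ over $\operatorname{Cor}(R,f)$;*
- *equal to $1$ over the intersection of $k$ suitable cuts from $\mathcal L_i^n$;*
- *at most $t/(k-\varepsilon)$ over the intersection of any $t$ cuts from $\mathcal L_i^n$.*

Our second result covers every denominator. It also allows the single cut to have more facets than the cuts in the closure.

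**Theorem 3.** *Let $g\ge1$, $k\ge2$ and $i\ge\max\{5,3g+1\}$ be integers with $i+13g\le2^{n-1}+1$. Let $f\in\mathbb Q^n\setminus\mathbb Z^n$ have denominator $s$. Then there is a lattice-free polytope $L$ with $f\in\operatorname{int}(L)$ and at most $gk+n2^n$ vertices such that*
$$\rho_f(\mathcal L_i^n,L)=1\qquad\text{and}\qquad\rho_f(B,L)\ge\frac{k(s+1)}{k+s}\quad\text{for all }B\in\mathcal L_{i+g-1}^n.$$

For comparison, we record three upper bounds. They follow quickly from Doignon's theorem and from [3], and we do not optimize their constants.

**Proposition 4.** *Let $L$ be a polytope and $f\in\operatorname{int}(L)\setminus\mathbb Z^n$.*

*(a) $\sigma_f(2,L)\le2^{n+1}$.*

*(b) If $i>2^{n-1}$, then $\sigma_f(i,L)\le4\operatorname{Flt}(n)$.*

*(c) If $i>n$ and $f$ has denominator $s$, then $\sigma_f(i,L)\le4^{n-1}\operatorname{Flt}(n)\,s$.*

For $n\ge5$, the worst loss over all $f$ and all polytopes with at most $v$ vertices is therefore as follows.

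| Number of facets | Worst loss |
|---|---|
| $i=2$ | $O_n(1)$ |
| $3\le i\le2^{n-1}-12$ | $v\pm O_n(1)$ |
| $i>2^{n-1}$ | $O_n(1)$ |

We leave open the twelve values $2^{n-1}-12<i\le2^{n-1}$, as well as $i\in\{3,4\}$ for $n=3$ and $4\le i\le8$ for $n=4$.

Now let $n<i\le2^{n-1}-12$ and $v\ge n+1$, and fix any $f$ with denominator $s\ge2$. Theorem 3 with $g=1$, together with (1) and Proposition 4(c), shows that the worst loss at $f$ is $\Theta_n(\min\{v,s\})$.

Our third result concerns Question 2.

**Theorem 5.** *For every $n$ there is a constant $N(n)$ such that, for $2\le i\le2^n$, every polytope $L$ and every $f\in\operatorname{int}(L)\setminus\mathbb Z^n$,*
$$\inf_{B\in\mathcal L^n_{(n+1)i}}\rho_f(B,L)\le N(n)\,\rho_f(\mathcal L_i^n,L).$$

For $5\le i\le3\cdot2^{n-5}$, Theorem 3 with $g=\lfloor(i-1)/3\rfloor$ shows that $(n+1)i$ cannot be replaced by a number smaller than $\lfloor(4i-1)/3\rfloor$.

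Behind these results is a Helly-type question. If every few points of a set lie inside a member of $\mathcal L_i^n$, must the whole set do so?

**Theorem 6.** *(a) Let $n\ge4$ and $3\le i\le2^n-13$. For every $N\in\mathbb N$ there is a finite set $X\subseteq\mathbb Q^n$ such that any $N$ points of $X$ lie in the interior of a common member of $\mathcal L_i^n$, but $X$ does not.*

*(b) For every $n$ there is an $N(n)$ with the following property. Let $2\le i\le2^n$, and let $K$ be an $n$-dimensional polytope, any $N(n)$ points of which lie in the interior of a common member of $\mathcal L_i^n$. Then $K$ is contained in a member of $\mathcal L^n_{(n+1)i}$.*

Section 4 contains the main construction and the proof of Theorem 6. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 3. Basic material

### 3.1. Lattice-free sets and separation

We use the following known results.

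- **Maximal lattice-free sets** [13, 8]. Every lattice-free set is contained in a maximal one. Up to a unimodular transformation, a maximal one has the form $T\times\mathbb R^{n-m}$, where $1\le m\le n$ and $T$ is a maximal lattice-free polytope in $\mathbb R^m$.
- **Planar flatness** [11]. We have $\operatorname{Flt}(2)=1+2/\sqrt3<3$.
- **Doignon's theorem** [9]. If any at most $2^m$ members of a finite family of convex sets in $\mathbb R^m$ share an integer point, then all members do.
- **The fractional Helly theorem for $\mathbb Z^n$** [6], in a special case. There is a $\beta=\beta(n)>0$ with the following property. If $F_1,\dots,F_\ell$ is a list of $\ell\ge n+1$ convex sets in $\mathbb R^n$, any $n+1$ of which share an integer point, then some integer point lies in at least $\beta\ell$ of them.
- **The $\varepsilon$-net theorem** [10], [14, Chapter 10]. For all $n,i$ and $\varepsilon>0$ there is a $t$ with the following property. For each probability measure on a finite set $Z\subseteq\mathbb R^n$, some set of at most $t$ points of $Z$ meets every set of measure at least $\varepsilon$ that is defined by at most $i$ strict affine inequalities.

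Affine functions $h_1,\dots,h_i$ *separate $X$ from $Z$* if all of them are negative on $X$ and $\max_ah_a\ge0$ on $Z$. Constant functions are allowed. Let $\operatorname{sep}(X,Z)$ be the least such $i$, or $\infty$ if there is none. Clearly,
$$X\subseteq\operatorname{int}(B),\quad B\in\mathcal L_i^n,\quad Z\subseteq\mathbb Z^n\quad\Longrightarrow\quad\operatorname{sep}(X,Z)\le i.\tag{2}$$

This quantity is a variant of relaxation complexity [12, 4]. We will use the observation behind the hiding sets of Kaibel and Weltge [12], which also appears in [3, Section 6]: if a segment meets $\operatorname{conv}(X)$, then an affine function that is negative on $X$ cannot be nonnegative at both endpoints.

Put $Z_r:=\mathbb Z^n\cap[-r,r]^n$.

**Lemma 7.** *Let $K$ be an $n$-dimensional polytope, and suppose that $h_1^r,\dots,h_i^r$ separate $K$ from $Z_r$ for each $r\in\mathbb N$. After positive rescaling and passing to a subsequence, these functions converge to affine functions $h_1,\dots,h_i$ that are negative on $\operatorname{int}(K)$. The polyhedron $B=\{x:h_a(x)\le0\text{ for all }a\}$ contains $K$ and belongs to $\mathcal L_i^n$.*

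*Proof.* Normalize the coefficient vectors in $\mathbb R^{n+1}$ to unit length and take a convergent subsequence. The limits are nonzero, they are nonpositive on $K$, and $\max_ah_a\ge0$ on $\mathbb Z^n$. A nonzero affine function that is nonpositive on an open set is negative there. Thus all $h_a$ are negative on $\operatorname{int}(B)\supseteq\operatorname{int}(K)$. ∎

**Lemma 8.** *Let $n\ge2$. Any two rational points with the same denominator are related by a unimodular transformation. The images of an irrational point under unimodular transformations are dense in $\mathbb R^n$.*

*Proof.* A point with denominator $s$ can be mapped to $\frac dse_1$ with $\gcd(d,s)=1$. Adding $e_2$ gives $\frac1s$ times a primitive integer vector, and this can be mapped to $\frac1se_n$.

Now let $f_1$ be irrational. Adding integer multiples of $f_1$ moves $f_2,\dots,f_n$ arbitrarily close to prescribed values modulo $1$. We can keep the new $f_2$ irrational, since at most one multiple makes it rational. Then we adjust $f_1$ by multiples of the new $f_2$. ∎

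### 3.2. Cuts and closures

Let $L$ be a polytope with $f\in\operatorname{int}(L)$. By [3, Section 3.3],
$$\rho_f(B,L)=\max_{x\in L}\psi_{B-f}(x-f)\quad\text{if }f\in\operatorname{int}(B),\tag{3}$$
and $\rho_f(B,L)=\infty$ otherwise.

**Lemma 9.** *If $\rho_f(\mathcal B,L)<\alpha$, then any $N$ points of $f+\frac1{N\alpha}(L-f)$ lie in the interior of a common member of $\mathcal B$.*

*Proof.* Write the points as $f+r_1,\dots,f+r_N$ and let $R=(r_1,\dots,r_N)$. Then $\sum_a\psi_{L-f}(r_a)\le1/\alpha$. Since $\rho_f(\mathcal B,L)<\alpha$, the all-ones vector is not in $C_{\mathcal B}(R,f)$. So some $B\in\mathcal B$ has $f\in\operatorname{int}(B)$ and $\sum_a\psi_{B-f}(r_a)<1$. ∎

## 4. Helly-type theorems

Throughout Sections 4.1 and 4.2, we fix an integer $k\ge2$.

### 4.1. Triangular prisms in dimension four

We construct $k$ lattice-free prisms over triangles. Each has a facet through the origin, and the normals of these facets lie on a parabola. We then find thirteen points that force every lattice-free polyhedron with three facets around them to have the same lineality space as one of the prisms. The parameter $M$ below lets us shrink these points towards the origin, which is needed for triangle cuts in Section 6.

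Fix $M\in\mathbb N$. Put $C:=12kM$ and
$$\Theta:=\{b/d:\ b,d\in\mathbb Z,\ |b|\le C,\ 1\le|d|\le C\}.$$
As $\Theta$ is finite, we can choose $H\in\mathbb N$ so that $P(\theta):=\theta^2+H\prod_{j=1}^k(\theta-j)$ satisfies
$$P(j)=j^2\ \text{ for }j\in[k],\qquad|P(\theta)|\ge k^2+2\ \text{ for }\theta\in\Theta\setminus[k].\tag{4}$$
Let $\Gamma:=C^k(\max_\Theta|P|+C+k^2+2)$, and fix an integer $G>\Gamma+C+k+1$. Then
$$Q(\theta):=\frac{P(G)-P(\theta)}{G-\theta}$$
is a polynomial of degree $k-1$ with integer coefficients. Define linear forms on $\mathbb R^4$ by
$$\begin{aligned}
v_\theta(x)&:=x_1-x_3-Q(\theta)x_4,\\
w_\theta(x)&:=x_2-(G-\theta)x_3-P(G)x_4,\\
u_\theta(x)&:=(G-\theta)v_\theta(x)-w_\theta(x)=(G-\theta)x_1-x_2+P(\theta)x_4.
\end{aligned}$$
For $j\in[k]$ and a large $E\in\mathbb N$ chosen below, let
$$B_j:=\{x\in\mathbb R^4:\ u_j(x)\ge0,\ \ v_j(x)+Ew_j(x)\le1,\ \ w_j(x)\ge-1\}.$$
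An integer point of $\operatorname{int}(B_j)$ would have $w_j\ge0$. Then $u_j>0$ would give $v_j\ge1$, contradicting $v_j+Ew_j<1$. Also $\frac12e_1\in\operatorname{int}(B_j)$. Thus $B_j\in\mathcal L_3^4$.

The integer points $p_j:=(2j,\ 2jG-j^2,\ 2j-Q(j),\ 1)$ satisfy
$$u_l(p_j)=(l-j)^2\ \text{ for all }j,l\in[k],\qquad v_j(p_j)=w_j(p_j)=0.\tag{5}$$

Let $\Omega:=\bigcap_j\operatorname{int}(B_j)$. We choose a set $A=A_1\cup A_2\cup A_3$ of thirteen rational points in $\Omega$.

1. The forms $(x_1,w_0,x_3,x_4)$ are unimodular coordinates, and $w_j=w_0+jx_3$. In these coordinates, $A_1$ consists of $(a,-\frac12,0,0)$ and its translates by
$$(3M,0,0,0),\quad(0,\tfrac14,0,0),\quad(0,0,\tfrac1{4k},0),\quad(0,0,0,3M).$$
On $A_1$ we have $-\frac12\le w_j\le-\frac14$. Choose $a\in\mathbb N$ so large that all $v_j$ are positive on $A_1$. Then choose $E$ so large that $A_1\subseteq\Omega$.

2. Let $A_2:=\{\frac14e_1,\frac34e_1\}\subseteq\Omega$.

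3. Put $\delta:=(|P(G)|+k^2+1)^{-1}$. Every $u_j$ is positive on the six vectors
$$\pm(e_1+Ge_2)-(k+1)e_2,\qquad\pm e_3-\delta e_2,\qquad\pm e_4-(k^2+1)e_2.$$
The other two inequalities of $B_j$ are strict at $0$. Multiplying the six vectors by a small positive rational number therefore gives a set $A_3\subseteq\Omega$.

**Proposition 10.** *If $B\in\mathcal L_3^4$ and $\frac1MA\subseteq\operatorname{int}(B)$, then $p_j\in\operatorname{lin}(B)$ for some $j\in[k]$.*

*Proof.* The facet normals of $B$ are linearly dependent, since otherwise $B$ would have a full-dimensional recession cone. So $\dim\operatorname{lin}(B)\ge2$. Let $B'\supseteq B$ be maximal lattice-free. Then $U:=\operatorname{lin}(B')$ is a rational subspace of dimension $2$ or $3$ that contains $\operatorname{lin}(B)$.

*Step 1: the constraints imposed by $A_1$ and $A_3$.* Let $w$ be an integer linear form whose range on $B'$ has length less than $3$. Evaluating $w$ on $\frac1MA_1$ gives
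$$w=d\,w_0+b\,x_3\quad\text{with }b,d\in\mathbb Z,\ |b|,|d|\le C.\tag{6}$$
In particular, $w(e_1)=0$.

Since $0\notin\operatorname{int}(B')$, some linear form $u$ is positive on $\operatorname{int}(B')$. It vanishes on $U$ and is positive on $A_3$. Hence $u(e_2)<0$, and we normalize so that $u(e_2)=-1$. With $q:=u(e_1)$, positivity on $A_3$ reads
$$|q-G|<k+1,\qquad|u(e_3)|<\delta,\qquad|u(e_4)|<k^2+1.\tag{7}$$
In particular, $q>\Gamma$.

If $\dim U=3$, then $B'$ is a split of width one with respect to an integer form $w$, and $u$ is a multiple of $w$. This contradicts $w(e_1)=0\ne q$. So $\dim U=2$ and $U=\operatorname{lin}(B)$.

*Step 2: equations for $U$ with small denominators.* Choose integer forms $w,w'$ such that $\pi=(w,w')$ has kernel $U$ and maps $\mathbb Z^4$ onto $\mathbb Z^2$. The set $\pi(B')$ is lattice-free in the plane. By planar flatness, we may choose $\pi$ so that the range of $w$ on $B'$ has length less than $3$. Thus (6) holds.

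Put $d':=w'(e_1)$. The form $u$ is a linear combination of $w$ and $w'$, so $d'\ne0$. The map $\pi$ sends $\operatorname{conv}(\frac1MA_2)$ to a segment of length $|d'|/(2M)$ in $\{0\}\times\mathbb R$. This segment lies in $\operatorname{int}\pi(B')$ and hence contains no integer point. Therefore $1\le|d'|<2M\le C$.

If $d=0$, then $w$ is a multiple of $x_3$, and so $-1=u(e_2)=q\,w'(e_2)/d'$. This gives $q\le|d'|\le C$, which is false. Hence $d\ne0$. With $\theta:=b/d\in\Theta$, we have $w=d\,w_\theta$. Define
$$v:=\frac{w'-w'(e_2)\,w_\theta}{d'}=x_1-\beta_3x_3-\beta_4x_4.$$
Here $\beta_3\in\frac1{dd'}\mathbb Z$ and $\beta_4\in\frac1{d'}\mathbb Z$, and $U=\ker v\cap\ker w_\theta$. Comparing the coefficients of $x_1$ and $x_2$ gives $u=qv-w_\theta$. Thus
$$u(e_3)=G-\theta-q\beta_3,\qquad u(e_4)=P(G)-q\beta_4.\tag{8}$$

*Step 3: identifying $U$.* By (7) and (8),
$$q\,|\beta_3-1|=|G-q-\theta-u(e_3)|<C+k+2.$$
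If $\beta_3\ne1$, then $|\beta_3-1|\ge C^{-2}$, contradicting $q>\Gamma$. So $\beta_3=1$ and $u(e_3)=G-\theta-q$. Using (8) and the definition of $Q$, we obtain
$$P(\theta)+(G-\theta)(Q(\theta)-\beta_4)=P(G)-(G-\theta)\beta_4=u(e_4)-u(e_3)\beta_4.$$
By (7) and (8), $|\beta_4|\le|q\beta_4|\le1/\delta$. Hence
$$\big|P(\theta)+(G-\theta)(Q(\theta)-\beta_4)\big|<k^2+2.\tag{9}$$
The number $Q(\theta)-\beta_4$ lies in $\frac1{d^{k-1}d'}\mathbb Z$. If it were nonzero, its absolute value would be at least $C^{-k}$, and (9) would contradict $G-\theta>\Gamma$. So $\beta_4=Q(\theta)$, that is, $v=v_\theta$.

Now (9) says $|P(\theta)|<k^2+2$. By (4), $\theta=j$ for some $j\in[k]$. By (5), $p_j\in U$. ∎

### 4.2. Systems and stacking

To pass to more facets, we need an obstruction that involves only finitely many integer points.

**Definition 11.** A *system of type $(i,g)$* in $\mathbb R^m$ consists of finite sets $X\subseteq\mathbb Q^m$ and $Z\subseteq\mathbb Z^m$ and functions $\varphi_1,\dots,\varphi_k$, each a maximum of $i$ affine functions, such that:

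- (S1) every $\varphi_j$ is nonnegative on $\mathbb Z^m$;
- (S2) for each $x\in X$, we have $\varphi_j(x)\le0$ for all $j$, with equality for at most one $j$;
- (S3) $\operatorname{sep}(X,Z)\ge i+g$.

Taking $X=\emptyset$, $Z=\{0\}$ and $\varphi_j\equiv0$ gives a system of type $(1,0)$ in every dimension $m\ge0$. A system in $\mathbb R^m$ also gives one of the same type in $\mathbb R^{m+1}$: use $X\times\{0\}$ and $Z\times\{0\}$, and let the functions ignore the new coordinate.

**Lemma 12.** *There is a system of type $(3,1)$ in $\mathbb R^4$ with $|X|\le k+80$ whose functions are all negative on a common nonempty open set.*

*Proof.* Use Section 4.1 with $M=1$, and put
$$\varphi_j:=\max\{-u_j,\ v_j+Ew_j-1,\ -w_j-1\}.$$
These functions satisfy (S1) and are negative on $\Omega$.

Let $z_1:=0$, $z_2:=e_1$ and $z_3:=-e_2$. For every $j$, the point $z_a$ satisfies the $a$-th inequality of $B_j$ with equality and the other two strictly. So the three midpoints of these points lie in $\Omega$. Surround each midpoint, and each point of $A$, by a small rational simplex in $\Omega$ containing it in its interior. Let $A'$ be the set of the at most $80$ vertices.

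Put $X:=A'\cup\{\eta p_1,\dots,\eta p_k\}$, where $\eta\in(0,1)$ is a small rational number. By (5), we have $\varphi_j(\eta p_j)=0$ and $\varphi_l(\eta p_j)<0$ for $l\ne j$. This gives (S2).

We claim that (S3) holds with $Z=Z_r$ for some $r$. Otherwise, for every $r$, three functions $h_1^r,h_2^r,h_3^r$ separate $X$ from $Z_r$. None of them is nonnegative at two of $z_1,z_2,z_3$, so we may number them so that $h_a^r(z_a)\ge0$. Apply Lemma 7 to $K=\operatorname{conv}(X)$, obtaining limits $h_a$ and a polyhedron $B$. By Proposition 10, some $p_j$ lies in $\operatorname{lin}(B)$. Thus $h_a(p_j)=h_a(0)$ for all $a$.

For $a=2,3$, we have $h_a(z_a)\ge0>h_a(z_a/2)$, and so $h_a(p_j)=h_a(0)<0$. For large $r$ in the subsequence, it follows that $p_j\in Z_r$ and $h_2^r(p_j),h_3^r(p_j)<0$. This forces $h_1^r(p_j)\ge0$. Together with $h_1^r(0)\ge0$, we get $h_1^r(\eta p_j)\ge0$, contradicting $\eta p_j\in X$. ∎

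**Lemma 13 (Stacking).** *Let $(X',Z',\varphi_j')$ and $(X'',Z'',\varphi_j'')$ be systems of types $(i',g')$ and $(i'',g'')$ in $\mathbb R^{m-1}$. There is a system of type $(i'+i'',g'+g'')$ in $\mathbb R^m$ with*
$$|X|\le|X'|+|X''|+m,\qquad Z\subseteq\mathbb Z^{m-1}\times\{0,1\}.$$
*With $X$ and $Z$ kept fixed, its functions can be made negative on any given finite subset of $\mathbb R^{m-1}\times(0,1)$.*

*Proof.* Let $S$ be the vertex set of a rational simplex in $\mathbb R^{m-1}$ containing $\frac12(Z'+Z'')$. For $\Lambda>0$, define
$$\begin{aligned}
X&:=(X'\times\{0\})\cup(S\times\{\tfrac12\})\cup(X''\times\{1\}),\\
Z&:=(Z'\times\{0\})\cup(Z''\times\{1\}),\\
\varphi_j(x,\xi)&:=\max\{\varphi_j'(x)-\Lambda\xi,\ \ \varphi_j''(x)-\Lambda(1-\xi)\}.
\end{aligned}$$
At an integer point, the first term is nonnegative if $\xi\le0$, and the second is nonnegative if $\xi\ge1$. This gives (S1). Property (S2) and the last assertion hold once $\Lambda$ is large.

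Every segment from $Z'\times\{0\}$ to $Z''\times\{1\}$ meets $\operatorname{conv}(X)$. So no affine function that is negative on $X$ is nonnegative at points of both layers. Hence $\operatorname{sep}(X,Z)\ge\operatorname{sep}(X',Z')+\operatorname{sep}(X'',Z'')$, which gives (S3). ∎

**Proposition 14.** *Let $m,g,t\ge0$ be integers with $1\le16g+t\le2^m$. There is a system of type $(3g+t,g)$ in $\mathbb R^m$ with*
$$|X|\le g(k+80)+m(g+t-1).$$
*If $g+t\ge2$, it is obtained by a final application of Lemma 13.*

*Proof.* We use induction on $m$. If $g+t=1$, take the system of type $(1,0)$ or the system of Lemma 12, embedded in $\mathbb R^m$.

Otherwise, list $g$ items of weight $16$ followed by $t$ items of weight $1$. We claim that they split into two nonempty groups, each of weight at most $2^{m-1}$. If the total weight is at most $2^{m-1}$, any split works. If it is larger, some initial segment has weight exactly $2^{m-1}$, because $g\ge1$ forces $m\ge5$. Apply the induction hypothesis to both groups in $\mathbb R^{m-1}$, and then apply Lemma 13. ∎

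### 4.3. Proof of Theorem 6

*Proof of (a).* Apply Proposition 14 with $k=N+1$, $m=n$, $g=1$ and $t=i-3$. By (S2), any $N$ points of $X$ satisfy $\varphi_j<0$ for a common $j$. The polyhedron $\{\varphi_j\le0\}$ then has interior $\{\varphi_j<0\}$, and it belongs to $\mathcal L_i^n$ by (S1). By (S3) and (2), no member of $\mathcal L_i^n$ has all of $X$ in its interior. ∎

*Proof of (b).* We combine nets, duality and a fractional Helly theorem, in the manner of Alon and Kleitman [1]. Let $\beta=\beta(n)$ be as in Section 3.1. Let $t$ be the net size for $2^n$ inequalities and $\varepsilon=\beta/2$, and put $N(n):=2^t$.

We first show that
$$\operatorname{sep}(K,T)\le i\quad\text{for all }T\subseteq\mathbb Z^n\text{ with }|T|\le t.\tag{10}$$
For each subset of $T$ whose convex hull meets $K$, choose one point of the intersection. Some $B\in\mathcal L_i^n$ has all the chosen points in its interior. For a facet inequality $h\le0$ of $B$, let $T_h:=\{z\in T:h(z)\ge0\}$. These sets cover $T$. Each $\operatorname{conv}(T_h)$ is disjoint from $K$, since otherwise its chosen point would have $h\ge0$. Separating each $T_h$ from $K$ proves (10).

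Fix $r\in\mathbb N$. Call a set *admissible* if it contains $K$ and is defined by at most $i$ strict affine inequalities. Given a probability measure on $Z_r$, apply (10) to a net for this measure. This yields an admissible set that misses the net, and so has measure less than $\beta/2$.

Admissible sets have only finitely many distinct intersections with $Z_r$. By the minimax theorem, there is a rational probability distribution on finitely many admissible sets that covers each point of $Z_r$ with probability at most $\beta/2$. Clearing denominators gives a list $F_1,\dots,F_\ell$ with $\ell\ge n+1$ such that each point of $Z_r$ lies in at most $\beta\ell/2$ of its members.

By the fractional Helly theorem, some $n+1$ of the sets $F_a\cap[-r,r]^n$ have no common integer point. Thus $\operatorname{sep}(K,Z_r)\le(n+1)i$ for every $r$. Lemma 7 completes the proof. ∎

## 5. Approximability by a single cut

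*Proof of Theorem 5.* Let $\alpha>\rho_f(\mathcal L_i^n,L)$, and let $N=N(n)$ be as in Theorem 6(b). By Lemma 9 and Theorem 6(b), the polytope $f+\frac1{N\alpha}(L-f)$ lies in some $B\in\mathcal L^n_{(n+1)i}$. By (3), $\rho_f(B,L)\le N\alpha$. ∎

*Proof of Proposition 4.* Let $\alpha>\rho_f(\mathcal L_i^n,L)$.

(a) Put $K:=f+\frac1{2^{n+1}\alpha}(L-f)$. Every member of $\mathcal L_2^n$ lies in a split $\{x:0\le w\cdot x+w_0\le1\}$ with $(w,w_0)\in\mathbb Z^{n+1}$. For each vertex $x$ of $K$, consider the convex set
$$\{(w,w_0)\in\mathbb R^{n+1}:0<w\cdot x+w_0<1\}.$$
By Lemma 9, any at most $2^{n+1}$ of these sets share an integer point. By Doignon's theorem, all of them do. So $K$ lies in a lattice-free split, and (3) gives the bound.

(b), (c) By Lemma 9 with $N=1$, the polytope $K:=f+\frac1\alpha(L-f)$ is lattice-free. For any lattice-free polyhedron $K$ with $f\in\operatorname{int}(K)$, the proofs in [3, Section 5.2] produce a set $B\in\mathcal L^n_{2^{n-1}+1}$ with $\rho_f(B,K)\le4\operatorname{Flt}(n)$. If $f$ has denominator $s$, they also produce a set $B\in\mathcal L^n_{n+1}$ with $\rho_f(B,K)\le4^{n-1}\operatorname{Flt}(n)s$. Finally, $\rho_f(B,L)=\alpha\rho_f(B,K)$ by (3). ∎

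## 6. On the inapproximability by few cuts

**Definition 15.** Let $\kappa>0$. An *$(i,i',\kappa)$-witness at $f$* consists of a finite set $W\subseteq\mathbb Q^n$ and polyhedra $B_1,\dots,B_k\in\mathcal L_i^n$ such that:

- (W1) the $B_j$ have $f$ in their interiors and share an integer point;
- (W2) $\frac1k\sum_{j=1}^k\psi_{B_j-f}(x-f)\le1/\kappa$ for all $x\in W$;
- (W3) no member of $\mathcal L_{i'}^n$ has $W$ in its interior.

Unimodular transformations map witnesses to witnesses.

**Lemma 16.** *Given an $(i,i',\kappa)$-witness at $f$, there is a lattice-free polytope $L$ with $f\in\operatorname{int}(L)$ and at most $|W|+n+2$ vertices such that $\rho_f(\mathcal L_i^n,L)=1$ and $\rho_f(B,L)\ge\kappa$ for all $B\in\mathcal L_{i'}^n$.*

*Proof.* Let $\bar\psi:=\frac1k\sum_j\psi_{B_j-f}$, and let $z$ be the common integer point. Let $V$ consist of $z$, the points of $f+\kappa(W-f)$, and the vertices of a small simplex with $f$ in its interior. Put $L:=\operatorname{conv}(V)$.

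We have $\bar\psi\le1$ on $V-f$, so $\bar\psi\le\psi_{L-f}$. Since $\bar\psi\ge1$ on $\mathbb Z^n-f$, the polytope $L$ is lattice-free. Averaging the $k$ cut inequalities gives $\bigcap_jC_{B_j}(R,f)\subseteq C_L(R,f)$ for all $R$. Hence $\rho_f(\mathcal L_i^n,L)\le1$. The matrix with the single column $z-f$ shows that equality holds.

Let $B\in\mathcal L_{i'}^n$ have $f$ in its interior. By (W3), some $x\in W$ has $\psi_{B-f}(x-f)\ge1$. So $\rho_f(B,L)\ge\kappa$ by (3). ∎

For triangle cuts, the prisms of Section 4.1 already form a witness.

**Lemma 17.** *Let $n\ge4$ and $0<\kappa<k$. For all sufficiently large $s\in\mathbb N$, there is a $(3,3,\kappa)$-witness at $f=-\frac1se_2$ with $|W|\le k+13$.*

*Proof.* First let $n=4$. Use Section 4.1 with $M=k$, and put
$$W:=\tfrac1kA\cup\{\tfrac1sp_1,\dots,\tfrac1sp_k\}.$$
Property (W1) holds with the integer point $0$. If $B\in\mathcal L_3^4$ had $W$ in its interior, Proposition 10 would give $p_j\in\operatorname{lin}(B)$ for some $j$. Then $\frac1sp_j\in\operatorname{int}(B)$ would imply $0\in\operatorname{int}(B)$. This proves (W3).

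The gauges are
$$\psi_{B_l-f}(x-f)=\max\Big\{0,\ 1-su_l(x),\ \frac{v_l(x)+Ew_l(x)+E/s}{1+E/s},\ \frac{-w_l(x)-1/s}{1-1/s}\Big\}.$$
Let $s\to\infty$. For $x\in\frac1kA$, the limit is at most $1/k$, because $A\subseteq\Omega$. For $x=\frac1sp_j$, by (5), the limit is $1$ if $l=j$ and $0$ otherwise. So (W2) holds for large $s$.

For $n>4$, use $W\times\{0\}$ and $B_j\times\mathbb R^{n-4}$. Property (W3) follows by intersecting with $\mathbb R^4\times\{0\}$. ∎

For more facets, we take pyramids over a system, with $f$ close to the apex. Pyramids of this kind were used for lower bounds in [7] and [3, Section 6]. Here they make a point on the boundary of $\{\varphi_j\le0\}$ cost $s+1$ times as much as the chosen interior points.

**Lemma 18.** *Let $(X,Z,\varphi_j)$ be a system of type $(i-1,g)$ in $\mathbb R^{n-1}$. Let $s\ge2$ be an integer and $c\in\frac1{s+1}\mathbb Z^{n-1}$. Suppose that all $\varphi_j$ are negative on a finite set $Y\subseteq\mathbb Q^{n-1}$ with*
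$$\{c\}\cup\Big(c+\frac{k-1}{k+s}(Z-c)\Big)\subseteq\operatorname{conv}(Y).\tag{11}$$
*Then there is an $(i,i+g-1,\kappa)$-witness at $f=\frac1se_n$ with $\kappa=\frac{k(s+1)}{k+s}$ and $|W|\le|X|+|Y|$.*

*Proof.* By convexity, $\varphi_j(c)<0$ for all $j$. Rescale the functions so that every negative value they take on $X\cup Y\cup\{c\}$ is at most $-2$. Writing $\varphi_j(x)=\max_a(\gamma_a\cdot x+b_a)$, let $\hat\varphi_j(x,\tau):=\max_a(\gamma_a\cdot x+b_a\tau)$. Define $\psi_j:\mathbb R^n\to\mathbb R$ by
$$\psi_j\Big(x,-\frac\tau s\Big):=\max\Big\{\tau+\hat\varphi_j(x,\tau),\ \frac\tau{s+1}\Big\},$$
and put $B_j:=f+\{\psi_j\le1\}$. This polyhedron has at most $i$ facets and has $f$ in its interior.

*The sets $B_j$ are lattice-free.* We have $\hat\varphi_j(x,0)\ge0$ for all $x$. Indeed, otherwise this would fail at some integer $x$, and large integer multiples of $x$ would violate (S1). For $\tau<0$, sublinearity then gives
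$$0\le\hat\varphi_j(x+|\tau|c,0)\le\hat\varphi_j(x,\tau)+|\tau|\varphi_j(c)\le\hat\varphi_j(x,\tau)-2|\tau|.$$
So $\psi_j(x,-\tau/s)\ge|\tau|$ for $\tau<0$. In particular, $\psi_j$ is nonnegative everywhere, and hence $\psi_j=\psi_{B_j-f}$.

An integer point $(x,\xi)$ equals $f+(x,-\tau/s)$ with $\tau=1-s\xi$. If $\xi\ge1$, then $\tau\le-1$. If $\xi=0$, then $\tau=1$ and $\hat\varphi_j(x,1)\ge0$ by (S1). If $\xi\le-1$, then $\tau\ge s+1$. In each case $\psi_j(x,-\tau/s)\ge1$.

*Properties (W1) and (W2).* Put $r(x):=(x,-1/s)$. For $x\in X\cup Y\cup\{c\}$,
$$\psi_j(r(x))=\begin{cases}1&\text{if }\varphi_j(x)=0,\\ \frac1{s+1}&\text{if }\varphi_j(x)<0.\end{cases}$$
Hence the integer point $z^*:=f+(s+1)r(c)=((s+1)c,-1)$ lies in every $B_j$. This gives (W1). Let
$$W:=(X\times\{0\})\cup\Big\{f+\frac{k+s}k\,r(x):x\in Y\Big\}.$$
By (S2), the average in (W2) is at most $\frac1k\big(1+\frac{k-1}{s+1}\big)=1/\kappa$ on the first part of $W$. On the second part it equals $\frac{k+s}{k(s+1)}=1/\kappa$.

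*Property (W3).* For $z\in Z$,
$$\frac{k-1}k(z,0)+\frac1kz^*=f+\frac{k+s}k\,r\Big(c+\frac{k-1}{k+s}(z-c)\Big).$$
This point lies in $\operatorname{conv}(W)$ by (11). So an affine function that is negative on $W$ and nonnegative at $z^*$ is negative on all of $Z\times\{0\}$. By (S3),
$$\operatorname{sep}\big(W,(Z\times\{0\})\cup\{z^*\}\big)\ge1+\operatorname{sep}(X,Z)\ge i+g.$$
Now (2) gives (W3). ∎

*Proof of Theorem 3.* By Lemma 8, we may assume $f=\frac1se_n$. Put $m:=n-1$ and $t:=i-1-3g$. The assumptions give $t\ge0$, $16g+t\le2^m$ and $g+t\ge2$. Proposition 14 provides a system of type $(i-1,g)$ in $\mathbb R^m$, obtained by stacking, with
$$|X|\le gk+(n+4)2^{n-1}.$$

Let $c:=\frac1{s+1}e_m$. Since $Z\subseteq\mathbb Z^{m-1}\times\{0,1\}$, the left-hand side of (11) is a finite subset of the open slab $\mathbb R^{m-1}\times(0,1)$. Enclose it in a rational product of a simplex and an interval inside this slab. Let $Y$ be the set of its $2m$ vertices. By Lemma 13, we can make all $\varphi_j$ negative on $Y$.

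Lemmas 18 and 16 now give the required polytope. Since $n\ge5$, its number of vertices is at most
$$gk+(n+4)2^{n-1}+3n\le gk+n2^n.\qquad∎$$

*Proof of Theorem 1.* Let $0<\kappa<k$. We claim that an $(i,i,\kappa)$-witness with $|W|+n+2\le k+n2^n$ exists at every rational point with a sufficiently large denominator $s$. By Lemma 8, one point for each such denominator suffices.

For $i=3$, this is Lemma 17. For $i\ge5$, use the witness from the proof of Theorem 3 with $g=1$, noting that $\frac{k(s+1)}{k+s}\to k$ as $s\to\infty$.

For $i=4$, embed the system of Lemma 12 in $\mathbb R^{n-1}$. Let $Y$ be the vertex set of a rational $(n-1)$-simplex on which all $\varphi_j$ are negative. Let $c$ be a point of $\frac1{s+1}\mathbb Z^{n-1}$ nearest to its centroid. Then (11) holds for large $s$, and Lemma 18 applies. This proves the claim.

For rational $f$, take $\kappa=k-\varepsilon$ and apply Lemma 16. For irrational $f$, take a witness with $\kappa=k-\varepsilon/2$ at some rational point $f_0$. The gauges depend continuously on the base point. So the same data form an $(i,i,k-\varepsilon)$-witness at every point near $f_0$. By Lemma 8, one of these points is a unimodular image of $f$, and Lemma 16 applies again. ∎

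*Proof of Corollary 2.* By decreasing $\varepsilon$, we may assume that $\kappa=k-\varepsilon$ is rational. Take the witness from the proof of Theorem 1. Choose the set $V$ in the proof of Lemma 16 to be rational, and let the columns of $R$ be the vectors of $V-f$.

The average of the $k$ cuts from $B_1,\dots,B_k$ implies $\sum_ay_a\ge1$. The unit vector belonging to the column $z-f$ lies in $\operatorname{Cor}(R,f)$. This proves the first two assertions.

For each $B\in\mathcal L_i^n$ with $f\in\operatorname{int}(B)$, some column $r_a$ has $\psi_{B-f}(r_a)\ge\kappa$. Thus $\frac1\kappa e_a\in C_B(R,f)$. Given $t$ cuts, add up these vectors for the nontrivial ones. Gauges are nonnegative, so the sum satisfies all $t$ cuts, and its objective value is at most $t/\kappa$. ∎
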